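# Horn Translation with Few Common Zeros: A Conditional Separation of the Two Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon (1995) proved that computing the characteristic models of a Horn expression (CCM) is polynomially equivalent to the reverse translation (SID). We show that, under standard complexity assumptions, this theorem cannot be strengthened to hold class by class, and we locate the failure exactly in a natural hierarchy.

Fix $t\ge1$, and consider the Horn functions in which any $s$ characteristic models have at most $t$ common zeros. SID is output polynomial for $s=1$, output quasi-polynomial for $s=2$, and NP-hard for $s\ge3$. CCM passes through the same stages one level later. It is output polynomial for $s\le2$, output quasi-polynomial for $s=3$, and NP-hard under randomized reductions for $s\ge4$. Under the randomized Exponential Time Hypothesis, the three stages are distinct for both problems. We also give a class on which CCM is output polynomial while SID is not, unless P = NP.

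## 1. Introduction

A Horn function can be stored as a list of rules, or as the list of its characteristic models (Kautz, Kearns, & Selman, 1995). Either list may be exponentially longer than the other, so the cost of a translation is measured against both its input and its output. The main theorem of Khardon (1995) is that the two directions, CCM and SID, reduce to each other. He also showed that both are at least as hard as the hypergraph transversal problem, HTR.

The unrestricted problems are now known to be hard. Babin (2026) proved that neither has an output polynomial algorithm unless P = NP. Kobayashi, Kurita, and Wasa (2026) excluded such an algorithm for HTR under the Exponential Time Hypothesis (ETH). Efficient translation therefore has to be sought in restricted classes, and one would like to use Khardon's theorem there.

In several classes both directions are tractable. Examples are modular lattices (Wild, 2000), $k$-meet-semidistributive lattices (Beaudou, Mary, & Nourine, 2017), and acyclic convex geometries of bounded degree (Defrain, Ohana, & Vilmin, 2025). One separation follows at once from Babin's result. His hard expressions have bodies of size three, and for functions with such expressions SID is solved by testing all short clauses. We know of no earlier class on which CCM is easy and SID is hard. This paper gives such classes, and explains the difference.

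### 1.1 An Example

Consider the expression
$$W=(ac\to r)(ad\to r)(bc\to r)(bd\to r).$$
Apart from the all-ones assignment, its characteristic models have the zero sets
$$\{a\},\ \{b\},\ \{c\},\ \{d\},\ \{r,a,b\},\ \{r,c,d\}.$$
Any two of these share at most one variable. An algorithm for CCM can exploit this promise. Once it has found $\{r,a,b\}$, it knows that every other characteristic model with $r=0$ has $a=b=1$.

An algorithm for SID is in a worse position. Suppose it has found the first three clauses. It must discover that they admit an unwanted model, whose zero set is $\{r,a,c\}$. This set shares two variables with $\{r,a,b\}$. The promise constrains the models that CCM looks for, but not those that SID has to exclude.

### 1.2 Overview of the Paper

Let $\mathcal H(s,t)$ be the class of Horn functions in which any $s$ distinct characteristic models have at most $t$ common zeros. The classes grow with $s$ and $t$. The results for every fixed $t\ge1$ appear in Table 1.

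| | $s=1$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|---|
| SID | polynomial | quasi-polynomial | hard | hard |
| CCM | polynomial | polynomial | quasi-polynomial | hard |

*Table 1: Complexity in terms of input and output size. The algorithms are unconditional. Under randomized ETH, no quasi-polynomial entry is polynomial and no hard entry is quasi-polynomial.*

The first column extends the tractability of HTR with bounded edge size (Eiter & Gottlob, 1995) to Horn translation, with no acyclicity assumption. The other columns differ from HTR, which is tractable whenever any $s$ edges share at most $t$ vertices, for all fixed $s$ and $t$ (Khachiyan, Boros, Elbassioni, & Gurvich, 2007). The hard entries do not follow from Babin's instances, in which arbitrarily many models share arbitrarily many zeros.

Section 2 gives the definitions. Section 3 states the classification and presents the algorithms, and Section 4 proves the lower bounds. Section 5 gives a separation which assumes only P ≠ NP.

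## 2. Preliminaries

### 2.1 Characteristic Models

Let $U$ be the set of $n$ variables, also called *points*. We identify an assignment with the set of its ones, and write $X+z$ and $X-z$ for adding and removing an element.

For a set $G$ of assignments, $closure(G)$ consists of the intersections of its nonempty subfamilies. The models of a Horn expression $H$ are closed under intersection. Those which are not intersections of other models form $char(H)$, and the set of all models is $closure(char(H))$ (Kautz et al., 1995).

An expression is *definite* if every clause has the form $B\to p$, with *body* $B\subseteq U$ and *head* $p\in U$. In this case forward chaining computes the least model $cl(Y)$ containing a given set $Y$. The characteristic models are then $U$, together with the models which are maximal among those omitting some variable. Indeed, a model $X\neq U$ is characteristic exactly when the intersection of the strictly larger models contains a point outside $X$.

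### 2.2 Lines and Witnesses

Let $H$ be definite, and let $G$ be a set of models of $H$ with $U\in G$. The *lines* are the nonempty zero sets $U\setminus g$, for $g\in G$. Put
$$span(Y)=\{p\mid\text{every line through }p\text{ meets }Y\}.$$
This is the least member of $closure(G)$ containing $Y$. Hence $cl(Y)\subseteq span(Y)$.

A *witness* is a model of $H$ outside $closure(G)$, that is, a model $X$ with $span(X)\ne X$. This can be tested in polynomial time.

**Claim 1** *Every inclusion-maximal witness belongs to $char(H)\setminus G$. From any witness, a member of $char(H)\setminus G$ can be computed in polynomial time.*

**Proof:** The models strictly above a maximal witness belong to $closure(G)$, and so do their intersections. This gives the first statement.

Given a witness $X$, choose $r\in span(X)\setminus X$, and extend $X$ greedily to a maximal model omitting $r$. The result is characteristic. It is not in $G$, since its span contains $r$. ∎

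### 2.3 The Computational Problems

**CCM** on a class
Input: a Horn expression for a function $f$ in the class.
Output: $char(f)$.

**SID** on a class
Input: $char(f)$, for a function $f$ in the class.
Output: a Horn expression for $f$.

Let $N\ge2$ bound the number of variables plus the number of clauses and models in the input and in a shortest permissible output. An algorithm is *output polynomial* if it runs in time $N^{O(1)}$, and *output quasi-polynomial* if it runs in time $2^{(\log N)^{O(1)}}$. Nothing is required of it outside the class.

We also use an auxiliary problem, for which $N$ refers to the input alone.

**WIT**$(s,t)$
Input: $H$ and $G$ as in Section 2.2.
Promise: for every maximal witness $X$, any $s$ distinct lines have at most $t$ common points outside $X$.
Output: a witness, or the answer that none exists.

### 2.4 Complexity Assumptions

ETH (Impagliazzo & Paturi, 2001) states that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. Randomized ETH states the same for bounded-error algorithms.

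Unique 3-SAT is 3-SAT under the promise of at most one satisfying assignment. A polynomial algorithm for it implies NP = RP (Valiant & Vazirani, 1986). A $2^{o(\nu)}$ algorithm for it refutes randomized ETH (Calabro, Impagliazzo, Kabanets, & Paturi, 2008).

## 3. The Two Translations are One Level Apart

**Theorem 1** *Let $t\ge1$.*

1. *SID on $\mathcal H(1,t)$ and CCM on $\mathcal H(2,t)$ can be solved in time $N^{O(t)}$.*
2. *SID on $\mathcal H(2,t)$ and CCM on $\mathcal H(3,t)$ can be solved in time $2^{O(t^6\log^{11}N)}$.*
3. *There is no output polynomial algorithm for SID on $\mathcal H(2,1)$ under ETH, or for CCM on $\mathcal H(3,1)$ under randomized ETH.*
4. *There is no output polynomial algorithm for SID on $\mathcal H(3,1)$ unless P = NP, or for CCM on $\mathcal H(4,1)$ unless NP = RP. Under ETH and randomized ETH respectively, these two problems have no output quasi-polynomial algorithm.*

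**Proof:** Lemma 1 reduces the translations to WIT. Parts 1 and 2 then follow from Lemmas 3 and 6. Part 3 follows from Lemmas 8 and 11, and part 4 from Lemmas 8 and 9, using the results quoted in Section 2.4. ∎

### 3.1 The Source of the Shift

The next proof uses the reductions of Khardon (1995, Lemmas 3 and 5), and keeps track of the promise.

**Lemma 1** *SID on $\mathcal H(s,t)$ and CCM on $\mathcal H(s+1,t)$ have output polynomial algorithms with an oracle for WIT$(s,t+1)$.*

**Proof:** We first make the function definite. Add a variable $\bot$, which is zero in all the old models, and add the new all-ones assignment as a model. In an expression, this amounts to giving each negative clause the head $\bot$ and adding $\bot\to p$ for all $p$. Substituting $\bot=0$ reverses the change. The only new characteristic model is the all-ones assignment, and $t$ grows by one.

For SID, let $G$ be the input. The algorithm of Angluin, Frazier, and Pitt (1992) learns a Horn function from membership and equivalence queries. Its hypotheses are Horn expressions, and its time is polynomial in $n$ and the size of a shortest expression. Run it with target $closure(G)$, answering membership queries by computing spans.

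If a hypothesis $H$ is falsified by a member of $G$, return that member. Otherwise $H$ is definite, since $U\in G$, and the counterexamples are exactly the witnesses. The promise of WIT holds because any $s$ lines have at most $t+1$ common points altogether.

For CCM, start with $G=\{U\}$. As long as there is a witness, use Claim 1 to add a characteristic model to $G$. A maximal witness is itself a characteristic model outside $G$. Its zero set and any $s$ lines therefore come from $s+1$ distinct characteristic models, so the promise holds. When no witness remains, $G=char(H)$. ∎

### 3.2 A Polynomial Algorithm

We describe the algorithms for WIT as procedures that make guesses. The deterministic algorithm tries all guesses and tests each resulting set. It answers that there is no witness if every test fails. Thus it suffices to show that some short sequence of guesses succeeds when a witness exists.

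For the rest of Section 3 we assume the promise of WIT$(2,t)$, which is implied by that of WIT$(1,t)$. Fix a maximal witness $X$ and put $Z=U\setminus X$. Let $\mathcal A$ be the set of lines contained in $Z$. For $z\in Z$ define its *signature* $\sigma(z)=\{A\in\mathcal A\mid z\in A\}$. The set
$$R=\{z\in Z\mid\sigma(z)=\emptyset\}=span(X)\setminus X$$
is nonempty. By the maximality of $X$, every $z\in Z$ satisfies
$$cl(X+z)=span(X+z)=X\cup\{z'\in Z\mid\sigma(z')\subseteq\sigma(z)\}.\tag{1}$$
In particular, every model strictly containing $X$ contains $R$.

For $A\in\mathcal A$ let $A^\circ=\{z\in Z\mid\sigma(z)=\{A\}\}$. These sets are pairwise disjoint. Call $A$ *large* if $|A^\circ|>t$, and let $Q$ be the set of points of $Z$ on no large line. Then $R\subseteq Q$. At most $t$ points of $Q$ have any given nonempty signature. This holds by definition for signatures of size one, and by the promise for the others.

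The next proof uses path-based search for strong components (Gabow, 2000). See Allamigeon (2014) for a related search in directed hypergraphs.

**Lemma 2** *There are a set $K\subseteq Q$, a point $r\in K\cap R$, and at most $4t$ clauses with bodies inside $X\cup K$, with the following properties.*

1. *Either $t<|K|\le2t$, or $K=Q$ and $|K|\le t$.*
2. *If $Y_0\subseteq X$ is the union of these bodies with $K$ removed, then $r\in cl(Y_0+z)$ for every $z\in K$.*

**Proof:** We select clauses one at a time, adding the part of each body in $X$ to $Y_0$. Say that $z$ *reaches* $z'$ if $z'\in cl(Y_0+z)$. This relation is transitive and grows with $Y_0$.

A *search* from $z$ maintains disjoint groups $C_1,\dots,C_j\subseteq Z$, starting with $C_1=\{z\}$. The points in a group reach each other, and they reach the points of the next group. If $R\not\subseteq C_j$, then $X\cup C_j$ is not a model. Select a clause $B\to h$ which it falsifies. Now all the groups reach $h$. If $h\in C_i$, merge $C_i,\dots,C_j$. Otherwise append the group $\{h\}$.

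Every point visited lies in $cl(X+z)$. A search which has visited $v$ points has made $v-1$ append steps and at most $v-1$ merge steps.

Start the first search in $R$. By (1) it stays in $R$. Stop it as soon as it has visited $\min(t+1,|R|)$ points. Let $K$ be the set of these points and $r$ the last of them. All of $K$ reaches $r$.

While $|K|\le t$ and $K\ne Q$, we have $R\subseteq K$, and we continue as follows. Choose $z\in Q\setminus K$ with inclusion-minimal signature. Search from $z$ until a selected clause has its head in $K$. This must happen, since before that no group meets $R$ and so a further step is always possible. By (1) and minimality, the new points lie in $Q$ and have signature $\sigma(z)$. There are therefore at most $t$ of them. They all reach $r$, and we add them to $K$.

At the end $|K|\le 2t$, and at most $2|K|$ clauses have been selected. ∎

The complement of a line is a model. Hence Lemma 2 gives:
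$$\text{every line through }r\text{ which misses }Y_0\text{ contains }K.\tag{2}$$

**Lemma 3** *If $|K|>t$, a witness can be found in time $N^{O(t)}$. Moreover, WIT$(1,t)$ can be solved in time $N^{O(t)}$.*

**Proof:** Guess $K$, $r$ and the clauses, and compute $Y_0$. Suppose $|K|>t$. By (2) and the promise, at most one line through $r$ misses $Y_0$. Such a line meets $X$, because $r\in R$. Adding a guessed point of $X$ if necessary, we obtain $Y\subseteq X$ which meets all the lines through $r$. Then $cl(Y)\subseteq X$ omits $r$, although its span contains $r$. So $cl(Y)$ is a witness.

Under the promise of WIT$(1,t)$ no line is large, so $Q=Z$. In the remaining case $K=Q$, we therefore have $X=U\setminus K$. ∎

### 3.3 A Quasi-Polynomial Algorithm

By Lemma 3 we may assume that $K=Q$ has at most $t$ points, and that $Q,R,r,Y_0$ have been guessed.

We will guess lines that meet $X$, and make progress whenever some line is frequently useful. This follows the frequency methods for HTR (Fredman & Khachiyan, 1996; Eiter, Gottlob, & Makino, 2003; Boros & Makino, 2009). Here these methods can get stuck. Lemma 5 shows that when they do, there is a witness with a short description, which need not be $X$.

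Among the lines missing $Y_0$, call those through $r$ *rows* and the others *columns*. By (2), each row contains $R$. Each row meets $X$, and each member of $\mathcal A$ is a column.

Let $\tau(p)$ be the set of columns through $p$, and let $\tau(B)=\bigcup_{p\in B}\tau(p)$. For a set $S$ of columns put
$$P(S)=\{p\notin R\mid\tau(p)\subseteq S\}.$$
We say that $S$ *satisfies* a row if $P(S)$ meets it. Let $S^*$ be the set of columns outside $\mathcal A$. Then $P(S^*)=X$.

The body $B$ of a clause $B\to q$ is *entering* if $q\in R$ and $B\cap R=\emptyset$. An entering body meets every row, since the complement of the row is a model omitting $q$. No entering body has $\tau(B)\subseteq S^*$, since that would give $B\subseteq X$.

**Lemma 4** *If $S$ satisfies every row, and $\tau(B)\not\subseteq S$ for every entering body $B$, then $P(S)$ is a witness.*

**Proof:** Columns outside $S$ miss $P(S)$, so $cl(P(S))\subseteq span(P(S))\subseteq P(S)\cup R$. A clause falsified by $P(S)$ would therefore have an entering body $B$ with $\tau(B)\subseteq S$. Hence $P(S)$ is a model. It contains $Y_0$ and meets all rows, so its span contains $r$, while $r\notin P(S)$. ∎

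Let $A$ be large and $z\in A^\circ$. By (1), $cl(X+z)=X\cup A^\circ\cup R$. The first clause which derives a point of $R$ in forward chaining from $X+z$ thus has an entering body $B_A\subseteq X\cup A^\circ$. Fix such a body and put $T_A=\tau(B_A)$.

A *piece* is a set $T_A-A$ with $A$ large, or a set $\tau(x)$ with $x\in X$. Every piece is a subset of $S^*$, and can be guessed with $O(\log N)$ bits. We use the parameters
$$\ell=\lceil4\ln(4N)\rceil,\qquad d=\lceil4\ell t\ln(4N\ell)\rceil,\qquad k=8td,\qquad\beta=k^3.$$

A *state* consists of a set $S\subseteq S^*$ and a nonempty set $V$ of rows which includes all rows not satisfied by $S$. A column $W$ is *heavy* if $S+W$ satisfies at least $|V|/(4\ell)$ rows of $V$. Let $\mathcal B$ be the set of large lines which are not heavy.

A *trial* for $A\in\mathcal B$ is the following experiment, used only in the analysis. Choose $L\in V$ and $j\in\{1,\dots,t\}$ uniformly. By the promise, $|L\cap A|\le t$. If $L\cap A$ has a $j$th point $p$, and $\tau(p)\setminus(S+A)$ is nonempty, output a uniformly chosen column of this set. Otherwise output nothing.

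Let $\mu_A(T)$ be the probability that the trial outputs a column in $T$. Let $\mu$ be the average of $\mu_A$ over $A\in\mathcal B$.

**Lemma 5** *Suppose that a state has the following properties.*

1. *After adding any $2\ell+k$ or fewer pieces, $S$ satisfies fewer than $|V|/2$ rows of $V$.*
2. *$|\mathcal B|>\beta$.*
3. *$\mu(T)<1/\beta$ for every piece $T$.*

*Then a set meeting the conditions of Lemma 4 can be obtained from $S$ by adding at most $2\ell+k$ pieces and $\ell$ columns, and deleting at most $\ell d$ columns.*

**Proof:** Choose $A_1,\dots,A_{2\ell}$ independently and uniformly from $\mathcal B$. For $a\le\ell$, let $D_a$ be the set of outputs of $d$ independent trials for $A_a$. Let $M_a$ be the set of points of $A_a^\circ$ which lie on a column of $D_a$. Each of these columns differs from $A_a$, so the promise gives $|M_a|\le td$.

Call a row of $V$ *fragile* if it meets $M_1$ with probability at least $1/4$. We claim that there are fewer than $k$ fragile rows. Otherwise take $k$ of them. In expectation, $M_1$ meets at least $k/4=2td$ of these rows. On the other hand, at most $tk^2/2$ points of $Z$ lie on two of them. Since the sets $A^\circ$ are disjoint, $A_1^\circ$ contains such a point with probability at most $tk^2/(2\beta)$. If it contains none, $M_1$ meets at most $td$ of the rows. So the expectation is at most $td+tk^3/(2\beta)<2td$, a contradiction.

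Fix a point $x_L\in L\cap X$ for each fragile row $L$, independently of the random choices. Define
$$S_1=S\cup\bigcup_{a\le2\ell}(T_{A_a}-A_a)\cup\bigcup_{L\text{ fragile}}\tau(x_L),\qquad S'=\bigl(S_1\cup\{A_1,\dots,A_\ell\}\bigr)\setminus\bigcup_{a\le\ell}D_a .$$
We consider three events.

*(E1) Every non-fragile row of $V$ is satisfied by $T_{A_a}-A_a$ for some $a>\ell$, or by $T_{A_a}\setminus D_a$ for some $a\le\ell$.*

Fix such a row $L$. If $T_A-A$ satisfies $L$ for at least half of the lines $A\in\mathcal B$, the first alternative fails with probability at most $2^{-\ell}$. Otherwise, for each $a\le\ell$, with probability at least $1/4$ the row $L$ misses $M_a$ and is not satisfied by $T_{A_a}-A_a$. In that case take $p\in B_{A_a}\cap L$. This point is not in $X$, since $T_{A_a}-A_a$ would then satisfy $L$. So $p\in A_a^\circ\setminus M_a$, and $\tau(p)\subseteq T_{A_a}\setminus D_a$. Hence (E1) fails with probability at most $N(3/4)^\ell\le1/4$.

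*(E2) Each $D_a$ is disjoint from $T_{A_b}$ for all $b\ne a$, and from $\tau(x_L)$ for all fragile $L$.*

A single trial contributing to $D_a$ has distribution $\mu$ and is independent of $A_b$. By properties 2 and 3, its output lies in $T_{A_b}$ with probability at most $2/\beta$. It lies in a given $\tau(x_L)$ with probability at most $1/\beta$. As $\ell\le d\le k/8$, the failure probability of (E2) is at most $\ell d(4\ell+k)/\beta<1/4$.

*(E3) For each $a\le\ell$, the set $D_a$ meets $\tau(B)$ for every entering body $B$ with $\mu_{A_a}(\tau(B))\ge1/(4\ell t)$.*

This fails with probability at most $N\ell e^{-d/(4\ell t)}\le1/4$.

Fix an outcome in which all three events hold. The sets $D_a$ miss $S$, so $S'$ satisfies the rows outside $V$. By (E2) it satisfies the fragile rows. By (E1) and (E2) it satisfies the remaining rows.

Suppose that $\tau(B)\subseteq S'$ for an entering body $B$. Recall that $B$ meets every row. Its points outside $A_1,\dots,A_\ell$ lie in $P(S_1)$, so by property 1 they meet fewer than $|V|/2$ rows of $V$. Hence, for some $a\le\ell$, the set $B\cap A_a$ meets at least $|V|/(2\ell)$ rows of $V$.

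Since $A_a$ is not heavy, the points of $P(S+A_a)$ account for fewer than $|V|/(4\ell)$ of these rows. So at least $|V|/(4\ell)$ rows of $V$ contain a point $p\in B\cap A_a$ with $\tau(p)\setminus(S+A_a)\neq\emptyset$. A trial which selects such a point outputs a column of $\tau(B)$. Therefore $\mu_{A_a}(\tau(B))\ge1/(4\ell t)$. By (E3), $D_a$ meets $\tau(B)$, which contradicts $\tau(B)\subseteq S'$. ∎

**Lemma 6** *WIT$(2,t)$ can be solved in time $2^{O(t^6\log^{11}N)}$.*

**Proof:** Start with $S=\emptyset$ and work in phases, maintaining $S\subseteq S^*$. At the start of a phase, let $V$ be the set of rows not satisfied by $S$. If $V$ is empty, $P(S)$ is a witness by Lemma 4. Otherwise keep $V$ fixed throughout the phase, and repeatedly use the first applicable rule below.

1. If adding at most $2\ell+k$ pieces makes $S$ satisfy at least $|V|/(4\ell)$ rows of $V$, add them and end the phase.
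2. If $|\mathcal B|\le\beta$, guess $\mathcal B$. Output the set of points lying outside $Q$, outside the heavy columns, and outside the lines of $\mathcal B$.
3. If some piece $T$ has $\mu(T)\ge1/\beta$, add it to $S$.
4. Otherwise, guess the set $S'$ of Lemma 5 and output $P(S')$.

Every column of $S^*$ meets $X$, and so belongs to a piece. Thus, when rule 1 does not apply, all heavy columns belong to $\mathcal A$. Since $Z$ is the union of $Q$ and the large lines, rule 2 outputs $X$. Rule 4 outputs a witness by Lemmas 4 and 5.

Each completed phase multiplies the number of unsatisfied rows by at most $1-1/(4\ell)$. So there are $O(\ell\log N)$ phases.

To bound the uses of rule 3 within a phase, let $h(u)=1+1/2+\dots+1/u$, with $h(0)=0$, and put
$$\Phi=\sum_{A\in\mathcal B}\ \sum_{L\in V}\ \sum_{p\in L\cap A}h\bigl(|\tau(p)\setminus(S+A)|\bigr)\ \le\ t|\mathcal B||V|(1+\ln N).$$
As $S$ grows, $\mathcal B$ can only shrink. Also $h(u)-h(u-e)\ge e/u$ for $0\le e\le u$ and $u\ge1$. Hence adding $T$ lowers $\Phi$ by at least
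$$t|\mathcal B||V|\,\mu(T)\ \ge\ \frac{\Phi}{\beta(1+\ln N)}.$$
We always have $\Phi\le N^3(1+\ln N)$, and $\Phi\ge1$ whenever rule 3 applies. So the rule is used $O(\beta\log^2N)$ times in a phase.

The procedure does not test the conditions of the rules, which depend on $X$. It guesses which rule to use and with which objects. Everything else, including the heavy columns, is computed in polynomial time. The total number of guessed bits is $O(\ell\beta\log^4N)=O(t^6\log^{11}N)$. ∎

## 4. The Lower Bounds

We construct pairs $(H,G)$ whose witnesses correspond one-to-one to the satisfying assignments of a formula. A unique witness raises the level of $H$ by at most one, which produces the same shift as in Lemma 1.

### 4.1 A Common Form for the Reductions

A *frame* consists of a point $r\in U$, a family of nonempty subsets of $U$ called lines, and a family of subsets of $U-r$ called *triggers*, such that:

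- no line is a union of other lines;
- for each $p\ne r$, either $\{p\}$ is a line or $p$ lies on at most three lines;
- every trigger meets every line through $r$.

The frame has *level* $s$ if any $s$ distinct lines share at most one point. A *gap* is a set $Z\ni r$ such that $Z-r$ is a union of lines, $Z$ contains no line through $r$, and $Z$ meets every trigger.

**Lemma 7** *From a frame one can compute in polynomial time a pair $(H,G)$ as in Section 2.2, with the given lines. It satisfies $G=char(closure(G))$, and its witnesses are exactly the complements of the gaps.*

**Proof:** Let $G$ consist of $U$ and the complements of the lines. The first condition on a frame gives $G=char(closure(G))$.

Let $H$ contain $B\to r$ for every trigger $B$. For each $p\ne r$ such that $\{p\}$ is not a line, add all clauses $B\to p$ obtained by choosing one point of $L-p$ for each line $L$ through $p$. There are at most $n^3$ such clauses for each $p$.

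A set $Z$ is then the zero set of a model exactly when two conditions hold. Every point of $Z-r$ lies on a line contained in $Z$, and if $r\in Z$ then $Z$ meets every trigger. Every line satisfies both, so $G$ consists of models. A model is a witness exactly when its zero set is not a union of lines. This means that $r\in Z$ and no line through $r$ is contained in $Z$, which says that $Z$ is a gap. ∎

**Lemma 8** *Suppose that SID on $\mathcal H(s,1)$ is output polynomial. Then one can decide in polynomial time whether a frame of level $s$ has a gap. If CCM on $\mathcal H(s+1,1)$ is output polynomial, the same holds for frames with at most one gap. Both statements remain true with "quasi-polynomial" in place of "polynomial".*

**Proof:** Construct $(H,G)$ by Lemma 7. We use time-bounded runs, as in Khardon (1995, Lemmas 2 and 4).

The set $G$ is a legal input for SID on $\mathcal H(s,1)$. Run the algorithm for the time allowed by an output as long as $H$. There is no gap exactly when it halts with an expression equivalent to $H$. Equivalence is tested by forward chaining.

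Every characteristic model of $H$ is in $G$ or is a witness. If there is at most one gap, any $s+1$ characteristic models thus include $s$ members of $G$. So $H$ is a legal input for CCM on $\mathcal H(s+1,1)$. Run the algorithm for the time allowed by the output $G$. There is no gap exactly when it halts and returns $G$. ∎

In what follows, $\varphi$ is a 3-CNF formula with $\nu$ variables and distinct nonempty clauses $C_1,\dots,C_m$. We may assume that $m\ge3$ and that every variable occurs.

### 4.2 Frames of Level Three

The idea of repeating the same disjunction of forbidden patterns in every conjunct comes from hardness proofs for depth-three monotone formulas (Gurvich & Khachiyan, 1999). As in Babin (2026), a single target variable detects that all choices have been made. We do not use his chains of auxiliary variables, which create large intersections.

**Lemma 9** *From $\varphi$ one can compute in polynomial time a frame of level $3$ whose gaps are in bijection with the satisfying assignments.*

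**Proof:** An *option* of $C_i$ is an assignment to the variables of $C_i$ which satisfies it, tagged with $i$. A *conflict* is a pair $c=\{a,b\}$ of options which disagree on some variable. Satisfying assignments of $\varphi$ correspond to conflict-free sets containing an option of every clause.

Call $i$ *foreign* to $c$ if neither member of $c$ is an option of $C_i$. The points are $r$, the options, and a point $y_{i,c}$ whenever $i$ is foreign to $c$. Let $Y_c$ be the set of the points $y_{i,c}$ for a fixed $c$. It is nonempty since $m\ge3$. The lines are:

- for each $i$, the set $L_i$ consisting of $r$, the options of $C_i$, and all points $y_{i,c}$;
- for each conflict $c$ and each $a\in c$, the set $W_{c,a}=Y_c+a$;
- for each option $a$, the set $\{a\}$.

A trigger consists of a set $Y_c$, together with one point of $L_i-r$ for each of the at most two indices $i$ not foreign to $c$. All such choices are included.

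Every trigger meets every $L_i$, and each $y_{i,c}$ lies on three lines. The only line through $r$ inside $L_i$ is $L_i$ itself. The only line meeting $Y_c$ inside $W_{c,a}$ is $W_{c,a}$ itself. So we have a frame.

Two lines $L_i$ share only $r$, and two lines $W$ of different conflicts share at most one point. Among triples without a singleton line, this leaves only $L_i,W_{c,a},W_{c,b}$, whose only possible common point is $y_{i,c}$. Hence the frame has level 3.

Let $Z$ be a gap. It contains no $L_i$, so the extra points of a trigger can be chosen outside $Z$. Thus $Z$ meets every $Y_c$, and so contains $W_{c,a}$ for some $a\in c$. It follows that $U\setminus Z$ is a conflict-free set of options. This set meets every $L_i$, so it contains an option of every clause.

Conversely, the complement of such a set contains no $L_i$, and contains some $W_{c,a}$ for each $c$. These lines and the singletons cover all its points except $r$, so it is a gap. ∎

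### 4.3 Frames of Level Two

A subexponential reduction from 3-SAT to HTR is due to Kobayashi et al. (2026). We need a version which preserves the number of solutions. We include a proof for that reason, and claim no novelty for it.

**Lemma 10** *From $\varphi$ one can compute in time $2^{o(\nu)}$ a set $I$ and families $\mathcal E,\mathcal T$ of nonempty subsets of $I$, with the following properties. Each member of $\mathcal E$ meets each member of $\mathcal T$. The sets $J\subseteq I$ which meet all members of $\mathcal T$ and contain no member of $\mathcal E$ are in bijection with the satisfying assignments.*

**Proof:** Let $q$ be the least power of two with $q\ge\nu+m$, and let $e=\lceil\nu^{1/3}\rceil$. Split the variables into $b=\lceil\nu/(e\log_2q)\rceil$ blocks of at most $e\log_2q$ variables. Encode the assignments to each block by distinct polynomials of degree less than $e$ over $\mathbb F_q$. Let $I$ consist of the pairs $(i,g)$, where $g$ encodes an assignment to block $i$.

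Define $F_1,\dots,F_{b+m}\subseteq I$ as follows. For each block take the set of its pairs. For each clause take the set of pairs which make one of its literals true. Choose distinct $\alpha_1,\dots,\alpha_{b+m}\in\mathbb F_q$. Let $\mathcal T$ consist of the sets
$$T_{j,u}=F_j\cup\{(i,g)\in I\mid g(\alpha_j)\ne u_i\},\qquad j\le b+m,\quad u\in\mathbb F_q^{\,b}.$$
For fixed $j$, a set $J$ meets all the $T_{j,u}$ exactly when it meets $F_j$, or contains two pairs of one block whose polynomials differ at $\alpha_j$.

Let $\mathcal E$ consist of the transversals of $\mathcal T$ which have at most $2e$ elements and contain two pairs of one block.

Suppose that a transversal $J$ contains two pairs of one block. Their polynomials agree at no more than $e-1$ of the points $\alpha_j$. For each of these indices $j$, at most two further elements of $J$ suffice to meet all the $T_{j,u}$. So $J$ contains a member of $\mathcal E$.

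A set with at most one pair per block contains no member of $\mathcal E$. It is a transversal exactly when it meets every $F_j$, that is, when it encodes a satisfying assignment.

Finally, $\log q=O(\log\nu)$, so $|\mathcal T|\le(b+m)q^b=2^{O(\nu^{2/3})}$. Since $|I|\le\nu q^e$, the family $\mathcal E$ is found by examining $2^{O(\nu^{2/3}\log\nu)}$ sets. ∎

**Lemma 11** *From $\varphi$ one can compute in time $2^{o(\nu)}$ a frame of level $2$ whose gaps are in bijection with the satisfying assignments.*

**Proof:** Take $I,\mathcal E,\mathcal T$ from Lemma 10. The points are $r$, the elements of $I$, and the pairs $(E,v)$ with $v\in E\in\mathcal E$. The lines are
$$L_E=\{r\}\cup\{(E,v)\mid v\in E\}\quad(E\in\mathcal E),\qquad W_v=\{v\}\cup\{(E,v)\mid v\in E\in\mathcal E\}\quad(v\in I).$$
The triggers are the sets $\bigcup_{v\in T}W_v$ for $T\in\mathcal T$.

Any two lines share at most one point, and each point other than $r$ lies on at most two lines. The point $v$ lies only on $W_v$, and no $L_E$ contains another. Each trigger meets each $L_E$, because $T$ meets $E$. So this is a frame of level 2.

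Every gap has the form $\{r\}\cup\bigcup_{v\in J}W_v$ for a unique $J\subseteq I$. Such a set contains $L_E$ exactly when $E\subseteq J$. It meets the trigger of $T$ exactly when $J$ meets $T$. Lemma 10 now gives the bijection. ∎

## 5. A Related Class

In Table 1 the two directions never differ by more than one stage. A different restriction gives the full distance from polynomial to NP-hard.

For a definite Horn function and a variable $p$, define a monotone function on the subsets of $U-p$ by setting $g_p(Y)=1$ if and only if $p\in cl(Y)$. Let $\mathcal{RO}$ be the class of definite Horn functions for which every $g_p$ is constant or *read-once*. The latter means that $g_p$ has an $\{\wedge,\vee\}$-formula in which no variable occurs twice.

**Theorem 2** *On $\mathcal{RO}$, CCM is output polynomial, and so is listing all prime implicates from the characteristic models. SID on $\mathcal{RO}$ is not output polynomial unless P = NP.*

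**Proof:** Either representation lets us evaluate $g_p$ in polynomial time, and two evaluations detect whether it is constant. A monotone read-once formula can be identified in polynomial time from membership queries alone (Angluin, Hellerstein, & Karpinski, 1993). So we obtain a read-once formula for each nonconstant $g_p$.

Its prime terms and prime clauses can be listed bottom-up. At each gate one takes either the union of the children's lists or all their combinations, so no intermediate list is longer than the final one.

The maximal false sets of $g_p$ are the maximal models omitting $p$. Over all $p$, and together with $U$, they form the set of characteristic models. The minimal true sets $B$ of $g_p$ give the prime implicates $B\to p$. Each output is produced at most $n$ times.

For the lower bound, take the frame of Lemma 9 and the corresponding set $G$. For $closure(G)$ we have $g_p=\bigwedge_{L\ni p}\bigvee(L-p)$. This is constant when $p$ is an option. It is read-once for $p=r$, since the sets $L_i-r$ are disjoint. For $p=y_{i,c}$ with $c=\{a,b\}$ it equals
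$$\Bigl(\bigvee(L_i-p)\Bigr)\wedge\Bigl(\bigvee(Y_c-p)\ \vee\ (a\wedge b)\Bigr),$$
which is read-once because $i$ is foreign to $c$.

So $G$ is always a legal input for SID on $\mathcal{RO}$. The time-bounded run of Lemma 8 turns an output polynomial algorithm into a polynomial algorithm for 3-SAT. ∎

## 6. Conclusions

Under the stated assumptions, the equivalence of CCM and SID does not carry over to natural restricted classes. On $\mathcal H(s,t)$, with fixed $t\ge1$, both problems pass from polynomial to quasi-polynomial to hard, and CCM does so exactly one level later. The reason is that the model sought by CCM is one more characteristic model, and is therefore subject to the promise. On $\mathcal{RO}$, all characteristic models and all prime implicates can be listed efficiently, while finding a short Horn expression is NP-hard.

We have not tried to optimize the exponent in Lemma 6. We leave open whether the two quasi-polynomial entries of Table 1 are polynomially equivalent to HTR, and whether the lower bounds for CCM can be obtained without randomized reductions.
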